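# Perturbed Leaders Give Optimal Private Synthetic Data for Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms FEM and sepFEM of Vietri, Tian, Bun, Steinke and Wu generate private synthetic data by solving randomly perturbed integer programs. Their known error bounds grow with the dimension as $d^{3/4}$ and $d^{5/8}$, against $d^{1/4}$ for the exponential-time algorithm MWEM. We ask whether this loss is real, and which property of the queries causes it. On marginals there is no loss: FEM, with only its parameters retuned, improves on the guarantee of MWEM and attains the minimax error under concentrated privacy over a wide range of parameters. On other queries the loss is real. The worst-case exponent of sepFEM is exactly $3/8$ for unweighted threshold queries, and that of both algorithms is exactly $1/2$ for general queries. We also prove that one perturbed MaxSAT call is private with noise that does not grow with the dimension or the clause width. This gives an oracle-efficient algorithm for marginals of all orders on $m$ binary attributes that needs $O(m^{3/2})$ records at constant accuracy and privacy parameters. The exponent is optimal and improves on the previous $11/4$. The privacy of this last algorithm requires an exact solver.

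## 1 Introduction

A private synthetic dataset should agree with a sensitive dataset $D$ of $n$ records in $\{0,1\}^d$ on every query in a workload $\mathcal Q$. Under $\rho$-zero-concentrated differential privacy, MWEM (Hardt and Rothblum, 2010; Hardt et al., 2012) achieves error of order
$$d^{1/4}\cdot\frac{\log^{1/2}|\mathcal Q|}{\rho^{1/4}n^{1/2}},$$
but it must work with a Gibbs distribution on $2^d$ points.

Vietri et al. (2020) replaced this distribution with follow-the-perturbed-leader (FTPL). Each synthetic record maximizes the sum of the queries selected so far plus a random linear function, so an integer program solver can find it. Their bounds for the resulting algorithms, FEM and sepFEM, have $d^{3/4}$ and $d^{5/8}$ in place of $d^{1/4}$. This looks like the price of optimizing instead of sampling. Yet FEM did well in their experiments on marginals, and their analysis treats a marginal and a parity alike. *For which queries is a perturbed leader actually worse than multiplicative weights, and by how much?*

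**Overview of our results.** We attach to each query a number $\kappa$, its *witness width*, which bounds how far the query's value on the perturbed leader moves when the query is added to the objective. The unmodified algorithms have expected error
$$O\left((\kappa d)^{1/4}\cdot\frac{\log^{1/2}|\mathcal Q|}{\rho^{1/4}n^{1/2}}\right)$$
(Theorem 5). Marginals of every order have $\kappa\le1$. For FEM, $d$ can also be replaced by the number of ones in a record. On $m$ one-hot encoded attributes with $B$ values each, the leading factor is therefore $m^{1/4}$, whereas the guarantee of MWEM has $(m\log B)^{1/4}$.

FEM still examines every query in every round, which is infeasible for marginals of high order. We remove this step by letting the query player use a perturbed leader too. The main ingredient is that adding one clause, of any width, to an arbitrary objective changes the law of the Laplace-perturbed maximizer only slightly in Rényi divergence (Theorem 8). The resulting algorithm, TwinFTPL, makes $O(n^2)$ solver calls, otherwise runs in time polynomial in $n$ and $d$, and keeps the error of FEM (Theorem 7).

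Finally, we prove two lower bounds. The first shows that no mechanism beats FEM on marginals by more than a constant factor in a wide parameter range (Theorem 10). The second concerns FEM and sepFEM themselves. Adding a few copies of a predicate with average sensitivity $I$ to a workload of conjunctions raises their error by a factor $I^{1/4}$, however they are tuned (Theorem 11).

**Table 1: Error bound comparison.** Entries multiply $\log^{1/2}|\mathcal Q|/(\rho^{1/4}n^{1/2})$.

| Workload | Algorithm | Earlier bound | This work | MWEM | Exponent is tight for |
|---|---|---|---|---|---|
| Categorical marginals | FEM | $(mB)^{3/4}$ | $m^{1/4}$ | $(m\log B)^{1/4}$ | all mechanisms |
| Conjunctions, disjunctions | sepFEM | $d^{5/8}$ | $d^{1/4}$ | $d^{1/4}$ | all mechanisms |
| Unweighted thresholds | sepFEM | $d^{5/8}$ | $d^{3/8}$ | $d^{1/4}$ | sepFEM |
| Arbitrary queries | FEM, sepFEM | $d^{3/4}$, $d^{5/8}$ | $d^{1/2}$ | $d^{1/4}$ | FEM, sepFEM |

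### 1.1 Additional related work

FTPL was analyzed for linear losses by Kalai and Vempala (2005). The earlier bounds in Table 1 rest on the analyses of Suggala and Netrapalli (2020) and Syrgkanis et al. (2016). We use the smoothed potential of Abernethy et al. (2014).

The closest antecedent of witness width is the approximability condition of Wang et al. (2022), which asks for a certificate of small $\ell_1$ norm at every action. The general $d^{1/2}$ upper bound for sepFEM, and a bound of $(kd)^{1/4}$ for $k$-way marginals, can be derived from their regret theorem. Our condition lets two records share a certificate, measures it by a Rademacher average, and covers the one-sided noise of FEM. These changes remove the factor $k$, give the exponent $3/8$, and remove the alphabet size, respectively. Buzaglo and Hazan (2026) also relate the stability of FTPL to a Rademacher average, for stochastic contexts.

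The projection mechanism (Nikolov et al., 2013) can be combined with boosting (Dwork et al., 2010), as in Dwork, Nikolov and Talwar (2015). With an exact oracle, that approach reaches the exponent $1/4$, but it loses logarithmic factors and enumerates the workload. Ghazi et al. (2026) obtain optimal rates in fixed-parameter time for structured workloads, in part by sampling the Gibbs distribution.

Neel, Roth and Wu (2019) gave the first oracle-efficient algorithm for all marginals, and the idea of using a perturbed optimizer for both players is theirs. Their Laplace mechanism selects a query with error of order $d^2/\varepsilon$, and they state $d^{3/2}\sqrt{\log(1/\delta)}/\varepsilon$ for a variant. Together with the regret $d^{5/4}\sqrt T$ of Syrgkanis et al., the latter leads to about $d^{11/4}$ records. We reduce both the selection error and the regret to their optimal order in $d$. Dalirrooyfard et al. (2023) used vertex noise of constant scale for private minimum cuts, where each constraint involves two variables. Theorem 8 allows any number of variables.

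Our minimax lower bound uses the composition construction of Bun, Ullman and Vadhan (2018) and the mutual information method of Bun and Steinke (2016). See also Lyu and Talwar (2025) for worst-case workloads.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The domain is a set $\mathcal X\subseteq\{0,1\}^d$. A query is a function $q:\mathcal X\to[0,1]$, and $q(P)$ is its mean under a distribution or dataset $P$. Workloads are closed under the negation $q\mapsto1-q$. We measure accuracy by the expectation of
$$\mathrm{err}(\widehat D)=\max_{q\in\mathcal Q}|q(D)-q(\widehat D)|.$$

**Definition 2.1 (Privacy).** Two datasets are neighbors if they differ in one record. A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on any neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is $\rho$-zCDP if their Rényi divergences satisfy $\mathrm D_a(P\|P')\le a\rho$ for all $a>1$.

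**Lemma 1** (Bun and Steinke, 2016; Mironov, 2017).

1. Bounds on $\mathrm D_a$ add under adaptive composition.
2. If $\mathrm D_a(P\|P')\le\gamma$, then $P(E)\le e^{\gamma+\log(1/\delta)/(a-1)}P'(E)+\delta$ for all $E$ and all $\delta\in(0,1)$.
3. The output laws of a $\rho$-zCDP mechanism on datasets that differ in $t$ records have KL divergence at most $\rho t^2$.

**Lemma 2** (Greenberg and Mohri, 2014). If $Y\sim\mathrm{Bin}(s,p)$ and $p>1/s$, then $\Pr[Y\ge sp]>1/4$.

**Definition 2.2 (Marginals).** Take $m$ attributes with $B\ge2$ values each, one-hot encoded in $d=mB$ bits. The domain may be the whole cube or the set of valid encodings. Let $\mathcal Z_k\subseteq\{0,1\}^d$ consist of the vectors with at most one $1$ per attribute and at most $k$ in total. The workload $\mathcal Q_k$ consists of the queries $q_z(x)=\prod_{i:z_i=1}x_i$ for $z\in\mathcal Z_k$, and their negations. Note that $2^k\le|\mathcal Z_k|\le(emB/k)^k$.

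**Definition 2.3 (Perturbed leader).** For $F:\mathcal X\to\mathbb R$ and a random vector $\xi$ with independent coordinates, let
$$\Phi(F)=\mathbb E\max_{x\in\mathcal X}\{F(x)+\langle\xi,x\rangle\},$$
and let $P_F$ be the law of the maximizer. We use two kinds of noise, each with *rate* $\eta$:

- For FEM, $-\xi_i$ is exponential with mean $1/\eta$.
- For sepFEM, $\xi_i$ has the Laplace density $\frac\eta2e^{-\eta|t|}$. We always take the coordinate functions as its separator set.

The maximizer is almost surely unique, and one oracle call samples it. As in Vietri et al., accuracy statements assume an exact oracle and real arithmetic.

## 3 Query Release Game

In the query release game (Hsu et al., 2013; Gaboardi et al., 2014), a data player chooses a record $x$, a query player chooses $q$, and the query player receives $q(D)-q(x)$. FEM and sepFEM are the following dynamics, run with the two noise laws above.

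> **Algorithm 1: FEM and sepFEM** (Vietri et al., 2020)
>
> **Input:** $D$, $\mathcal Q$, $\rho$, and parameters $\eta,T,s$.
>
> Set $\lambda=n\sqrt{\rho/(2T)}$ and draw $q_0\in\mathcal Q$ uniformly. For $t=1,\dots,T$:
>
> 1. Let $F_t=q_0+\dots+q_{t-1}$. Let $\widehat D_t$ consist of $s$ independent samples from $P_{F_t}$.
> 2. Draw $q_t=q$ with probability proportional to $\exp(\lambda(q(D)-q(\widehat D_t)))$.
>
> **Output:** $\widehat D=\frac1T\sum_t\widehat D_t$.

Only the $T$ exponential mechanisms in step 2 read $D$. Hence the algorithm is $\rho$-zCDP for all parameters and any behavior of the solver, as Vietri et al. showed.

## 4 A Sharp Analysis of the Primal Framework

One additional query can change the perturbed leader with probability of order $\min\{1,\eta d\}$. For most natural queries the effect is much smaller. We certify this by comparing the query with a monotone vector field.

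**Definition 4.1 (Witness width).** A *witness* for $q$ is a map $u:\mathcal X\to\mathbb R^d$ such that
$$(q(x)-q(y))^2\le\langle u(x)-u(y),\,x-y\rangle\qquad\text{for all }x,y\in\mathcal X.$$
With $\sigma$ uniform on $\{\pm1\}^d$, define
$$\kappa_{\rm Lap}(q)=\inf_u\ \mathbb E\max_x\langle\sigma,u(x)\rangle,\qquad
\kappa_{\rm Exp}(q)=\inf_u\ \max_x\sum_i\Big(\max_yu_i(y)-u_i(x)\Big),$$
where the infima range over witnesses. We write $\kappa(q)$ for $\kappa_{\rm Exp}(q)$ in FEM and for $\kappa_{\rm Lap}(q)$ in sepFEM.

A query and its negation have the same witnesses. The algorithms never compute a witness.

**Lemma 3 (Stability).** For every $F$ and $q$,
$$\Phi(F+q)\le\Phi(F)+q(P_F)+\eta\kappa(q)/2.$$

**Lemma 4 (Examples).**

1. A monotone conjunction has $\kappa_{\rm Exp}\le1$. Any conjunction or disjunction of literals has $\kappa_{\rm Lap}\le1$.
2. A DNF of width $w$ has $\kappa_{\rm Lap}\le w$. A decision tree with $\ell$ leaves has $\kappa_{\rm Lap}\le\log_2\ell$.
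3. A halfspace with integer weight vector $v$ has $\kappa_{\rm Lap}\le\|v\|_2/2$.
4. A query that depends on $r$ coordinates has both widths at most $r$.

For FEM, let $R$ be a public bound on the number of ones in a record of $D$. For sepFEM, let $R=d/2$.

**Theorem 5 (Accuracy).** Let $\kappa\ge\max_{q\in\mathcal Q}\kappa(q)$ with $\kappa R\ge1$, and suppose that
$$\alpha:=\frac{(\kappa R)^{1/4}\log^{1/2}|\mathcal Q|}{\rho^{1/4}n^{1/2}}\le1.$$
With $\eta=\alpha/\kappa$, $T=\lceil\kappa R/\alpha^2\rceil$ and $s=\lceil\log|\mathcal Q|/\alpha^2\rceil$, Algorithm 1 satisfies $\mathbb E\,\mathrm{err}(\widehat D)\le6\alpha$.

One-hot records have $m$ ones, and marginals are monotone conjunctions. Thus we may take $\kappa=1$ and $R=m$.

**Corollary 6 (FEM on marginals).** For every $1\le k\le m$, FEM releases $\mathcal Q_k$ under $\rho$-zCDP with expected error
$$O\left(\frac{m^{1/4}\sqrt{k\log(emB/k)}}{\rho^{1/4}n^{1/2}}\right).$$

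The proofs are in Appendix A.

## 5 TwinFTPL: FEM without Enumerating the Queries

For a fixed record $x$, the map $z\mapsto q_z(x)$ is again a conjunction: it requires $z_i=0$ wherever $x_i=0$. Finding a marginal with large error is therefore a weighted MaxSAT problem with cardinality constraints, like the data player's problem. We perturb it with Laplace noise and pass it to the solver.

> **Algorithm 2: TwinFTPL**
>
> **Input:** $D$, $k$, and parameters $\eta,\nu,T,s$.
>
> Let $q_0\equiv1$. For $t=1,\dots,T$:
>
> 1. Form $\widehat D_t$ as in FEM.
> 2. Draw a uniform sign $b_t$ and a vector $\zeta$ of independent Laplace variables of rate $\nu$. Compute
> $$z_t=\arg\max_{z\in\mathcal Z_k}\Big\{b_t\Big(\sum_{x\in D}q_z(x)-n\,q_z(\widehat D_t)\Big)+\langle\zeta,z\rangle\Big\}.$$
> 3. Set $q_t=q_{z_t}$ if $b_t=1$, and $q_t=1-q_{z_t}$ otherwise.
>
> **Output:** $\widehat D=\frac1T\sum_t\widehat D_t$.

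**Theorem 7.** Let $1\le k\le m$, $\varepsilon,\delta\in(0,1]$ and $L_\delta:=\log(3/\delta)\le m$. Suppose that
$$\alpha:=(mL_\delta)^{1/4}\sqrt{\frac{\log|\mathcal Q_k|}{\varepsilon n}}\le1.$$
Set $\eta=\alpha$, $T=\lceil4m/\alpha^2\rceil$, $s=\lceil\log|\mathcal Q_k|/\alpha^2\rceil$ and $\nu=\varepsilon/(10\sqrt{TL_\delta})$. With an exact oracle, TwinFTPL is $(\varepsilon,\delta)$-DP and has expected error $O(\alpha)$. It makes $O(n^2)$ oracle calls and otherwise runs in time $\mathrm{poly}(n,d)$.

For $B=2$ and $k=m$, all $3^m$ marginals are answered to error $\alpha$ from
$$n=O\left(\frac{m^{3/2}\sqrt{\log(3/\delta)}}{\varepsilon\alpha^2}\right)$$
records. Bun, Ullman and Vadhan (2018) show that $\widetilde\Omega(m^{3/2})$ records are necessary under $(1,o(1/n))$-DP for a small constant $\alpha$.

**Remark.** Step 2 gives private data to the solver, so privacy requires that step to be solved exactly. The basic algorithm of Neel et al. has the same requirement, which they then relax for certifiable solvers. Theorem 5 and Corollary 6 keep privacy under any solver.

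Privacy follows from the next theorem.

**Theorem 8 (Privacy of one clause).** Let $\mathcal Z\subseteq\{0,1\}^d$ and $F:\mathcal Z\to\mathbb R$ be arbitrary, and let $\phi$ be a conjunction of any number of literals. Under Laplace noise of rate $\nu$, for all $1<a\le1/(4\nu)$,
$$\max\{\mathrm D_a(P_F\|P_{F+\phi}),\ \mathrm D_a(P_{F+\phi}\|P_F)\}\le5a\nu^2.$$

An output that violates $\phi$ can be kept optimal by shifting one noise coordinate. The same argument for an output that satisfies $\phi$ shifts every coordinate of the clause, and so loses a factor of its width. We avoid that loss with the following inequality, which does not depend on the number of variables or constraints.

**Lemma 9 (Lower tails of subset sums).** Let $\xi_1,\dots,\xi_r$ be independent Laplace variables of rate $\nu$. Fix $c_S\in[-\infty,\infty)$ for each nonempty $S\subseteq[r]$, and let
$$G(w)=\Pr\Big[c_S+\sum_{i\in S}\xi_i\le w\ \text{ for all nonempty }S\Big].$$
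Then $G(w)>0$ and $G(w-1)\ge G(w)^\theta$ for all $w$, where $\theta=e^{\nu/\log2}$.

The proofs are in Appendix B.

## 6 Lower Bounds

**Theorem 10 (All mechanisms).** There are constants $c,m_0>0$ with the following property. Let $m\ge m_0$, $3\le k\le m$ and $\rho\le1$, and suppose that
$$\alpha:=\frac{m^{1/4}\sqrt{k\log(em/k)}}{\rho^{1/4}n^{1/2}}\in[m^{-1/3},1].$$
Every $\rho$-zCDP mechanism that answers $\mathcal Q_k$ has expected maximum error at least $c\alpha$ on some dataset.

The mechanism need not be efficient or produce synthetic data. In this range, Corollary 6 is therefore optimal up to a constant factor whenever $B\le(em/k)^{O(1)}$.

We next show that the dependence on the queries in Theorem 5 is real. For $f:\{0,1\}^r\to\{0,1\}$, let $\mathrm{sens}(f,x)$ count the coordinates whose flip changes $f(x)$. Let $I$ be the mean of $\mathrm{sens}(f,x)$ when $x$ is the perturbed leader of the zero objective. For sepFEM, $x$ is uniform and $I$ is the total influence of $f$. For FEM, $I=\mathrm{sens}(f,0^r)$.

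**Theorem 11 (FEM and sepFEM).** There are constants $c,n_0>0$ with the following property. Fix either algorithm and a predicate $f$ on $r$ bits with $I\ge1$. Let $n\ge n_0$, $\rho\le1$, $L=\lceil14\log n\rceil$ and $d\ge4rL$. Let $K$ be even with $\max\{n^6,2d\}\le K\le2^{\lfloor d/4\rfloor}$, and suppose that
$$\alpha:=\frac{(Id)^{1/4}\log^{1/2}K}{\rho^{1/4}n^{1/2}}\le\frac Ir.$$
There is a workload of $K$ queries on $\{0,1\}^d$, made of $L$ copies of $f$, monotone conjunctions, and their negations, such that for every $\eta,T,s$ some dataset has $\mathbb E\,\mathrm{err}(\widehat D)\ge c\alpha$.

Theorems 5 and 11 match up to a constant whenever $\kappa(f)=O(I)$. For example, take $n=d^2$, $\rho=1$, $K=2n^6$ and $r=\Theta(d/\log d)$.

- For sepFEM and majority, both $I$ and the bound on $\kappa$ are $\Theta(\sqrt r)$. The exponent of $d$ is $3/8$.
- For either algorithm and parity, both are $\Theta(r)$. The exponent is $1/2$.
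- For FEM and the OR of $r$ bits, both are again $\Theta(r)$. So one-sided noise gives exponent $1/4$ on monotone conjunctions, but $1/2$ once monotone disjunctions are added.

The proofs are in Appendix C.

## 7 Conclusion and Future Work

On marginals, replacing the Gibbs distribution of MWEM with a perturbed optimizer costs no accuracy. Given an exact solver, the same is true of replacing its exponential mechanism. On more sensitive predicates, FEM and sepFEM lose a polynomial factor that no tuning removes.

Our upper and lower bounds do not meet for every predicate. For halfspaces with arbitrary weights, they place the exponent of sepFEM between $3/8$ and $1/2$. We also do not know whether the error in Theorem 7 can be kept when privacy must survive solver failures.

## A Missing Proofs in Section 4

**Proof of Lemma 3.** Fix a witness $u$ and $\beta>0$. Let $\pi$ be the distribution on $\mathcal X$ proportional to $\exp(\beta(F(x)+wq(x)+\langle\xi,x\rangle))$, and let $\Psi(w)$ be $1/\beta$ times the expected logarithm of its normalizer. Then
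$$\Psi'(w)=\mathbb E\,q(\pi),\qquad\Psi''(w)=\beta\,\mathbb E\operatorname{Var}_\pi(q).$$
For independent $x,y\sim\pi$,
$$\operatorname{Var}_\pi(q)=\tfrac12\mathbb E(q(x)-q(y))^2\le\tfrac12\mathbb E\langle u(x)-u(y),x-y\rangle=\sum_i\operatorname{Cov}_\pi(u_i(x),x_i).$$
Put $U(\xi)=\mathbb E_\pi u$. This function is smooth and bounded, and $\partial_iU_i=\beta\operatorname{Cov}_\pi(u_i(x),x_i)$. Hence $\Psi''(w)\le\sum_i\mathbb E\,\partial_iU_i(\xi)$.

Now integrate by parts in each coordinate. For Laplace noise,
$$\sum_i\mathbb E\,\partial_iU_i=\eta\,\mathbb E\langle\operatorname{sign}\xi,U(\xi)\rangle\le\eta\,\mathbb E\max_x\langle\sigma,u(x)\rangle.$$
For the density $\eta e^{\eta t}$ on $t\le0$, write $\xi^{(i)}$ for $\xi$ with coordinate $i$ set to zero. Then
$$\sum_i\mathbb E\,\partial_iU_i=\eta\sum_i\mathbb E\big[U_i(\xi^{(i)})-U_i(\xi)\big]\le\eta\Big(\sum_i\max_yu_i(y)-\min_x\sum_iu_i(x)\Big).$$
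Taking the infimum over $u$ gives $\Psi''\le\eta\kappa(q)$ in both cases. Thus $\Psi(1)\le\Psi(0)+\Psi'(0)+\eta\kappa(q)/2$.

As $\beta\to\infty$, $\Psi(w)\to\Phi(F+wq)$. Also $\Psi'(0)\to q(P_F)$, by bounded convergence and uniqueness of the maximizer. ∎

**Proof of Lemma 4.** For parts 1 and 2, we mark a set $M(x)$ of coordinates for each record. We arrange that whenever $q(x)\ne q(y)$, the records differ somewhere in $M(x)\cup M(y)$. Put $u_i(x)=(2x_i-1)\mathbf 1[i\in M(x)]$. Then
$$\langle u(x)-u(y),x-y\rangle=\sum_{i:x_i\ne y_i}\big(\mathbf 1[i\in M(x)]+\mathbf 1[i\in M(y)]\big).$$
So $u$ is a witness and $\kappa_{\rm Lap}\le\max_x|M(x)|$. If only zero coordinates are marked, then $u\le0$ and the same bound holds for $\kappa_{\rm Exp}$. The markings are as follows.

- For a conjunction, mark the first violated literal, if there is one. In a monotone conjunction this is a zero coordinate. Disjunctions are negated conjunctions.
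- For a DNF, mark the variables of the first satisfied term, if there is one.
- For a tree, designate at each node a child with at most half of that node's leaves. Mark the variables at which the path of $x$ enters a designated child. There are at most $\log_2\ell$ of them. Where two paths separate, one of them enters the designated child.

For part 3, let $q(x)=\mathbf 1[\langle v,x\rangle\ge t]$ and $u(x)=q(x)v$. If $q(x)=1$ and $q(y)=0$, then $\langle v,x-y\rangle\ge1$, so $u$ is a witness. Its width is at most $\mathbb E\max\{0,\langle\sigma,v\rangle\}\le\|v\|_2/2$.

For part 4, take $u_i(x)=x_i$ on the relevant coordinates and $u_i=0$ elsewhere. ∎

**Lemma 12 (Data player's regret).** Let $\kappa\ge\max_{q\in\mathcal Q}\kappa(q)$. However the query player chooses $q_t\in\mathcal Q$,
$$\frac1T\sum_{t=1}^T\mathbb E\big[q_t(D)-q_t(\widehat D_t)\big]\le\frac{1+R/\eta}T+\frac{\eta\kappa}2+\sqrt{\frac{\log|\mathcal Q|}{2s}}.$$

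*Proof.* Every record $x$ of $D$ satisfies $\Phi(0)-\langle\mathbb E\xi,x\rangle\le R/\eta$. For FEM this holds because $\Phi(0)\le0$ and $\mathbb E\xi_i=-1/\eta$. For sepFEM it holds because $\Phi(0)\le d/(2\eta)$ and $\mathbb E\xi=0$.

Fix any realized sequence of queries. Averaging the inequality $\Phi(F_{T+1})\ge F_{T+1}(x)+\langle\mathbb E\xi,x\rangle$ over $D$ gives
$$\Phi(F_{T+1})\ge\sum_{t=1}^Tq_t(D)+\Phi(0)-R/\eta.$$
On the other hand, $\Phi(F_1)\le\Phi(0)+1$, so Lemma 3 gives
$$\Phi(F_{T+1})\le\Phi(0)+1+\sum_{t=1}^Tq_t(P_{F_t})+T\eta\kappa/2.$$
Finally, Hoeffding's maximal inequality, applied conditionally on the past, gives
$$\mathbb E\max_{q\in\mathcal Q}\big(q(P_{F_t})-q(\widehat D_t)\big)\le\sqrt{\log|\mathcal Q|/(2s)}.$$
The three inequalities together prove the lemma. ∎

**Proof of Theorem 5.** The largest score in step 2 is $\mathrm{err}(\widehat D_t)$, because $\mathcal Q$ is closed under negation. The expected score, multiplied by $\lambda$, equals the logarithm of the normalizer minus the entropy of $q_t$. The expected score is therefore at least $\mathrm{err}(\widehat D_t)-\log|\mathcal Q|/\lambda$. By convexity of the error and Lemma 12,
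$$\mathbb E\,\mathrm{err}(\widehat D)\le\frac{1+R/\eta}T+\frac{\eta\kappa}2+\sqrt{\frac{\log|\mathcal Q|}{2s}}+\frac{\log|\mathcal Q|}n\sqrt{\frac{2T}\rho}.$$
Since $\kappa R/\alpha^2\le T\le2\kappa R/\alpha^2$, the four terms are at most $2\alpha$, $\alpha/2$, $\alpha$ and $2\alpha$. ∎

## B Missing Proofs in Section 5

**Proof of Lemma 9.** Let $\mu=\nu/\log2$ and $h(t)=-\log\Pr[\xi_1\le t]$, with $h(\infty)=0$. For $t\le0$ we have $-h'=\nu$ and $h\ge\log2$. For $t\ge0$ we have $-h'=\nu(e^h-1)$ and $h\le\log2$. In both cases $-h'\le\mu h$, so for $\gamma>0$,
$$h(t-\gamma)-h(t)\le(e^{\mu\gamma}-1)h(t).\tag{1}$$

Group the constraints by their largest index, and set
$$\tau_i=\min_{S:\,\max S=i}\Big(-c_S-\sum_{j\in S\setminus\{i\}}\xi_j\Big)\in(-\infty,\infty].$$
Then $\tau_i$ depends only on $\xi_1,\dots,\xi_{i-1}$, and $G(w)$ is the probability of the event
$$E_w=\{\xi_i\le\tau_i+w\text{ for all }i\}.$$
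Put $\Lambda=\sum_ih(\tau_i+w)$. Given the earlier coordinates, $\mathbf 1[\xi_i\le\tau_i+w]\,e^{h(\tau_i+w)}$ has mean one. Hence $\mathbb E[\mathbf 1_{E_w}e^\Lambda]=1$. It follows that $G(w)>0$, and Jensen's inequality gives
$$\mathbb E[\Lambda\mid E_w]\le\log(1/G(w)).\tag{2}$$

Next, fix all coordinates except $\xi_i$. This fixes $t=\tau_i+w$. Every constraint has nonnegative coefficients, so the set of values of $\xi_i$ for which $E_w$ holds is either empty or of the form $\{\xi_i\le b\}$ with $b\le t$. In the second case,
$$\Pr[\xi_i>t-\gamma\mid\xi_i\le b]\le1-e^{-(h(t-\gamma)-h(t))}\le(e^{\mu\gamma}-1)h(t)$$
by (1).

On $E_w\setminus E_{w-\gamma}$, some $i$ has $\xi_i>\tau_i+w-\gamma$. A union bound over $i$, followed by (2), gives
$$G(w)-G(w-\gamma)\le(e^{\mu\gamma}-1)\,\mathbb E[\mathbf 1_{E_w}\Lambda]\le(e^{\mu\gamma}-1)\,G(w)\log\frac1{G(w)}.$$
Thus $g=-\log G$ is locally Lipschitz, and letting $\gamma\to0$ shows that $-g'\le\mu g$ almost everywhere. So $e^{\mu w}g(w)$ is nondecreasing, and $g(w-1)\le e^\mu g(w)$. ∎

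**Proof of Theorem 8.** The noise is symmetric, so after flipping coordinates we may assume that $\phi$ is the indicator of
$$C=\{z\in\mathcal Z:z_i=0\text{ for all }i\in A\}$$
for some $A\subseteq[d]$. If $C$ is empty there is nothing to prove. Write $p_w=P_{F+w\phi}$ for $w\in\{0,1\}$. Both laws have full support on $\mathcal Z$.

*Outputs outside $C$.* Let $z\notin C$, and choose $i\in A$ with $z_i=1$. Suppose $z$ is optimal for $w=0$ and noise $\xi$. Passing to $w=1$ and noise $\xi+e_i$ raises the value of $z$ by one, and every other value by at most one. So $z$ remains optimal. The shift changes the noise density by a factor of at most $e^\nu$. Also, raising $w$ alone cannot help $z$. Therefore
$$e^{-\nu}p_0(z)\le p_1(z)\le p_0(z).\tag{3}$$

*Outputs inside $C$.* Condition on the noise outside $A$. This determines the best point $z^*$ of $C$, which does not depend on $w$. For nonempty $S\subseteq A$, consider the points $z$ whose ones in $A$ are exactly $S$. Let $c_S$ be the largest value of $F(z)+\sum_{i\notin A}\xi_iz_i$ among them, minus the corresponding value at $z^*$. Set $c_S=-\infty$ if there is no such point.

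Then $z^*$ is the overall maximizer with conditional probability $G(w)$, in the notation of Lemma 9. Hence
$$p_w(z)=\mathbb E\big[\mathbf 1[z^*=z]\,G(w)\big]\qquad(z\in C).\tag{4}$$
Put $g=-\log G(1)$. Since $\nu\le1/4$, we have $\theta\le1+2\nu$, and Lemma 9 gives
$$0\le\log(G(1)/G(0))\le2\nu g.\tag{5}$$

*The divergence.* Let $\psi(p,p')=p^ap'^{\,1-a}-p'-a(p-p')$. This function is jointly convex and homogeneous of degree one. With $y=\log(p/p')$, it equals $p'(e^{ay}-1-a(e^y-1))$. The bracket vanishes at $y=0$, and its derivative satisfies $|a(e^{ay}-e^y)|\le a(a-1)|y|e^{a|y|}$. So
$$\psi(p,p')\le\frac{a(a-1)}2\max\{p,p'\}\,y^2e^{a|y|}.\tag{6}$$
Apply (6) with (3) outside $C$. Inside $C$, apply Jensen's inequality to (4), and then (6) with (5). Since $a\nu\le1/4$,
$$\sum_z\psi(p_1(z),p_0(z))\le\frac{a(a-1)}2\Big(e^{1/4}\nu^2+4\nu^2\sup_{g\ge0}g^2e^{-g/2}\Big)\le5a(a-1)\nu^2,$$
where we used $e^{1/4}+64/e^2<10$. The left side equals $e^{(a-1)\mathrm D_a(p_1\|p_0)}-1$, which is at least $(a-1)\mathrm D_a(p_1\|p_0)$. The right side of (6) is symmetric in $p$ and $p'$, so the same argument bounds $\mathrm D_a(p_0\|p_1)$. ∎

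**Proof of privacy for Theorem 7.** Let $D,D'$ be neighbors, and let $D^-$ consist of their $n-1$ common records. Run the algorithm on $D^-$ with all parameters, including the multiplier $n$, unchanged. Given the same history, $\widehat D_t$ and $b_t$, the objectives in step 2 for $D$ and $D^-$ differ by plus or minus one conjunction in $z$. All other steps have the same conditional law.

Take $a=1+4L_\delta/\varepsilon\le5L_\delta/\varepsilon$. Since $T\ge4m\ge4L_\delta$, we have $a\nu\le1/4$. By Theorem 8 and Lemma 1, the two transcripts have divergence at most $5aT\nu^2\le\varepsilon/4$ in both directions. They are therefore $(\varepsilon/2,\delta/3)$-indistinguishable. The same holds for $D'$ and $D^-$. Combining the two comparisons gives $(\varepsilon,\delta)$-DP, because $1+e^{\varepsilon/2}<3$. ∎

**Proof of accuracy for Theorem 7.** We have $\mathbb Ee^{\nu\zeta_i/2}=4/3$, and every $z\in\mathcal Z_k$ has at most $k\le\log_2|\mathcal Z_k|$ ones. Thus
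$$\mathbb E\max_z\langle\zeta,z\rangle\le\frac2\nu\log\big(|\mathcal Z_k|(4/3)^k\big)\le\frac3\nu\log|\mathcal Z_k|.$$
Condition on $\widehat D_t$, and let $M_b=\max_zb\,(q_z(D)-q_z(\widehat D_t))$ for $b=\pm1$. Both numbers are nonnegative, since $z=0$ gives a constant query. So $M_1+M_{-1}\ge\mathrm{err}(\widehat D_t)$.

Compare $z_t$ with a fixed maximizer for $M_{b_t}$, whose perturbation has mean zero. Averaging over $b_t$ gives
$$\mathbb E\big[q_t(D)-q_t(\widehat D_t)\big]\ge\frac12\mathbb E\,\mathrm{err}(\widehat D_t)-\frac{3\log|\mathcal Q_k|}{\nu n}.$$
Since $T\le5m/\alpha^2$, the last term is $O(\alpha)$. Lemma 12, with $\kappa=1$ and $R=m$, bounds the average over $t$ of the left side by $O(\alpha)$. Convexity of the error proves the accuracy claim.

There are $T(s+1)$ oracle calls. The definition of $\alpha$ gives $T=O(n\sqrt m)$ and $s+1=O(n/\sqrt m)$. Each instance has polynomial size. ∎

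## C Missing Proofs in Section 6

**Proof of Theorem 10.** We use only two values of each attribute. Set
$$j=\min\{k-2,\lfloor m/8\rfloor\},\qquad h=\lfloor\log_2(m/(4j))\rfloor,\qquad H=jh,\qquad N=\Big\lceil\frac{5n\sqrt\rho}{H\sqrt m}\Big\rceil.$$
Then $H=\Theta(k\log(em/k))$ and $N=\Theta(\alpha^{-2})=O(m^{2/3})$. Also $HN=O(n/\sqrt m)$. For large $m$ we therefore have $36N\le m/4$ and $HN\le n$.

Place $t=\lfloor n/(HN)\rfloor$ identical records in each cell of an $H\times N$ grid, and fix any leftover records. The records have three kinds of attributes. Any remaining attributes are constant.

*Row attributes.* Split the rows into $j$ blocks of $h$ rows. For each block and each subset of it, create an attribute that equals $1$ on that subset and on all other blocks, and $0$ elsewhere. This uses $j2^h\le m/4$ attributes. Every set of rows is a conjunction of $j$ of them.

*Column attributes.* We claim that there are sign vectors $\sigma^1,\dots,\sigma^{36N}\in\{\pm1\}^N$ with
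$$\frac1{36N}\sum_l|\langle\sigma^l,v\rangle|\ge\frac{\|v\|_2}{32}\ge\frac{\|v\|_1}{32\sqrt N}\qquad\text{for all }v\in\{-1,0,1\}^N.\tag{7}$$
Choose them at random. For fixed $v$, the Paley–Zygmund inequality shows that each has $|\langle\sigma^l,v\rangle|\ge\|v\|_2/2$ with probability at least $3/16$. By Hoeffding's inequality, fewer than a $1/16$ fraction do so with probability at most $e^{-9N/8}<3^{-N}$. A union bound proves the claim. Each $\sigma^l$ defines one attribute, whose value depends on the column.

*Secret attributes.* Each cell receives $m'=\lfloor m/2\rfloor$ independent uniform bits. Let $W$ denote all these bits, and let $Y$ be the mechanism's output.

Let $\widehat W$ be the assignment whose true answers are closest to $Y$ in maximum norm. The answers for $W$ and $\widehat W$ differ by at most $2\,\mathrm{err}$. Fix a secret attribute, and let $v\in\{-1,0,1\}^{H\times N}$ be the difference of its two assignments, with rows $v_b$. By (7), some $l$ satisfies
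$$\sum_b|\langle\sigma^l,v_b\rangle|\ge\frac{\|v\|_1}{32\sqrt N}.$$
Split the rows by the sign of $\langle\sigma^l,v_b\rangle$ and the columns by the sign of $\sigma^l$. The left side is then a signed sum of four rectangle sums of $v$. Each rectangle, together with the secret attribute, is a marginal of order $j+2\le k$. As $t/n\ge1/(2HN)$, we obtain
$$\frac{\|v\|_1}{HN}\le512\sqrt N\,\mathrm{err}.$$

Suppose $\mathbb E\,\mathrm{err}\le1/(2048\sqrt N)$. Then $\widehat W$ is wrong on at most a quarter of the bits in expectation. Fano's inequality for each bit, with concavity of entropy, gives the mutual information bound $\mathrm I(W;Y)\ge HNm'/8$.

On the other hand, the cells are independent, and each affects $t\le\sqrt{m/\rho}/5$ records. By the chain rule, convexity of KL divergence and Lemma 1,
$$\mathrm I(W;Y)\le\sum_{\text{cells }g}\mathrm I(W_g;Y\mid W_{-g})\le HN\rho t^2\le HNm/25.$$
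This is a contradiction. Hence $\mathbb E\,\mathrm{err}>1/(2048\sqrt N)=\Omega(\alpha)$. ∎

**Proof of Theorem 11.** Note that $n^{-1/2}\le\alpha\le1$. Let $b=\lfloor d/4\rfloor$. The workload uses the following disjoint blocks of coordinates:

- $L$ blocks of size $r$, each carrying one copy of $f$;
- one block of size $L$, carrying the conjunction $h$ of all its bits;
- one block of size $b$, carrying its $b$ coordinate queries;
- one block of size $b$, carrying enough distinct nonconstant monotone conjunctions to bring the total to $K/2$.

Add all negations. The objective $F_t$ is a sum over blocks, so the blocks are independent under $P_{F_t}$. A query and its negation have opposite scores, so the normalizer $Z_t$ in step 2 is always at least $K$. We distinguish three cases.

*Case 1: $T>n^2$.* Here $\lambda<1$. Take $D$ and $D'$ that differ only on the block of $h$, with $h(D)=0$ and $h(D')=1$. Given the same history and $\widehat D_t$, the two laws of $q_t$ are the endpoints of an exponential family, obtained by moving the true answer to $h$ from $0$ to $1$. Its sufficient statistic is $\lambda(\mathbf 1[q=h]-\mathbf 1[q=1-h])$. The variance of this statistic is at most $2e\lambda^2/K$ throughout the family, so the endpoints have KL divergence at most $e\lambda^2/K$.

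The two transcripts thus have divergence at most $eT\lambda^2/K=en^2\rho/(2K)\le1/2$. By Pinsker's inequality, the two expectations of $h(\widehat D)$ differ by at most $1/2$. One of the datasets has expected error at least $1/4$.

*Case 2: $\eta I<\alpha$ and $\eta T\le d/\alpha$.* Let every record equal $1$ on all $b$ coordinate queries. Let $w_i$ be the coefficient of such a coordinate in $F_t$. Then $\sum_i|w_i|\le t$, and under either noise law
$$\Pr_{x\sim P_{F_t}}[x_i=1]=\Pr[\xi_i>-w_i]\le\tfrac12+\eta|w_i|.$$
In each round $t\le b/(4\eta)$, these queries are underestimated by at least $1/4$ on average, in expectation. They are never overestimated. Since $\eta<1$ and $b\ge4$,
$$\mathbb E\,\mathrm{err}(\widehat D)\ge\frac14\min\Big\{1,\frac b{8\eta T}\Big\}=\Omega(\alpha).$$

*Case 3: all remaining parameters.* Here $T\le n^2$. Let $\Delta=\alpha/16$. We first choose the data on the copies of $f$ so that, given any history, with probability at least $1-n^{-4}$,
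$$Z_t\ge\sqrt K\,e^{\lambda\Delta/2}.\tag{8}$$

If $\eta I<\alpha$, then $\eta T>d/\alpha$, so $T>dI/\alpha^2$. This gives $\lambda\alpha\le\log K$, and (8) follows from $Z_t\ge K$.

Suppose instead that $\eta I\ge\alpha$. After negating $f$ if necessary, inputs with $f=0$ contribute at least $I/2$ to the mean sensitivity. Let $p(w)=f(P_{wf})$, which is nondecreasing in $w$. The leader $x$ at $w=0$ is independent of the magnitudes $|\xi_i|$, which are exponential with rate $\eta$. If $f(x)=0$ and some sensitive coordinate has $|\xi_i|<1$, then the leader at $w=1$ has $f=1$. By concavity of $y\mapsto1-e^{-\eta y}$,
$$p(1)-p(0)\ge\mathbb E\Big[\mathbf 1[f(x)=0]\big(1-e^{-\eta\,\mathrm{sens}(f,x)}\big)\Big]\ge\frac I{2r}(1-e^{-\eta r})\ge\frac I4\min\Big\{\eta,\frac1r\Big\}\ge\frac\alpha4.$$
Give every copy of $f$ a true answer $v$ within $1/n$ of $(p(0)+p(1))/2$. For large $n$, the interval $J=(v-\Delta,v+\Delta)$ lies inside $(p(0),p(1))$. The net weight $w$ of a copy in $F_t$ is always an integer, so $p(w)\notin J$.

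The sample mean of that copy then falls outside $J$ with probability at least $1/4$. To see this, assume by symmetry that $p(w)$ lies above $J$. If $p(w)>1/s$, apply Lemma 2. If $s=1$, the sample mean is $0$ or $1$. Otherwise it equals $0$ with probability at least $(1-1/s)^s\ge1/4$.

The $L$ copies are conditionally independent. So, except with probability $(3/4)^L\le n^{-4}$, some query has score at least $\Delta$. Then $Z_t\ge\max\{K,e^{\lambda\Delta}\}$, which proves (8).

Now set $h(D)=\gamma:=\lfloor n\Delta/2\rfloor/n$, which lies in $[\Delta/4,\Delta/2]$ for large $n$. Until $h$ or its negation is selected, each sampled record satisfies $h$ with probability at most $2^{-L}$. By Markov's inequality, $h(\widehat D_t)\le\gamma/2$ except with probability $2n\cdot2^{-L}\le n^{-4}$. When this and (8) hold, both queries have score at most $\Delta/2$, so one of them is selected with probability at most $2/\sqrt K\le2n^{-3}$.

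Take a union bound over the choice of $q_0$ and the $T\le n^2$ rounds. With probability at least $1/2$, neither query is ever selected and $h(\widehat D_t)\le\gamma/2$ in every round. Therefore $\mathbb E\,\mathrm{err}(\widehat D)\ge\gamma/4\ge\alpha/256$. ∎
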